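# The Price of a Zoo: How Fast an Ensemble of Few-Task Models Can Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what a continual learner loses by splitting its capacity across models that each see at most $b$ tasks, as Model Zoo does. Consider $n$ identical realizable tasks with $m$ examples each. For every VC class, the best such ensemble has risk $m^{-1}n^{-1/s}$, up to logarithms, for an integer $s$. We show that $s\le\lceil D/b\rceil$ in VC dimension $D$, with equality for linear classifiers. If the tasks share their labeling function but not their inputs, the ensemble either matches joint training or its risk stays of order $1/m$, however many tasks arrive. A one-pass boosting algorithm attains the optimal exponent on identical tasks. Sampling tasks with bounded weights gives exponent at most $1/D$ for linear classifiers.

## 1 Introduction

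Model Zoo (Ramesh and Chaudhari, 2022) adds one model per episode, fits it from scratch on at most $b$ tasks, and averages predictions. Its motivation is that a single model fitted on all tasks suffers from competition between them. But splitting should also have a price, because no member of the zoo sees much of the data. This price is not visible in the original experiments, where $b=5$ roughly matches joint training on 20 tasks. We isolate it by removing competition altogether. *If compatible tasks keep arriving and $b$ stays fixed, how fast can the risk of a zoo fall?* We make four contributions.

**1. The learning curve.** On identical tasks, every VC class has an optimal exponent in $n$, and this exponent is the reciprocal of an integer. **For linear classifiers it is exactly $1/\lceil D/b\rceil$.** The lower bound allows any number of models, any selection of tasks, any training procedure, and any rule for combining finite-precision outputs.

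**2. A dichotomy for tasks with different inputs.** Here the intermediate exponents disappear. For linear classifiers with $b<D$, no zoo beats disjoint groups of $b$ tasks by more than a logarithm. At $b=D$ a zoo attains the rate of joint training.

**3. Algorithm development.** We give a continual learner that keeps a task only if it contains several examples that are hard for the current ensemble. For linear classifiers it attains the optimal exponent while storing $b$ tasks and averaging logarithmically many models.

**4. A closer look at Model Zoo.** We bound the cost of its sampling weights, of its restriction on which models vote, and of exact averaging.

| Learner | Identical tasks | Same labels, different inputs |
|---|---|---|
| One model on all tasks | $1/(mn)$ | $1/(mn)$ |
| Best zoo, $b\ge D$ | $1/(mn)$ | $1/(mn)$ |
| Best zoo, $b<D$ | $n^{-1/\lceil D/b\rceil}/m$ | $1/m$ |
| Bounded sampling weights, $n$ models | at least $n^{-1/D}/m$ | at least $n^{-1/D}/m$ |

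**Table 1: How much does a zoo gain from more tasks?** Worst-case risk for linear classifiers with $m\ge D$, up to logarithms and factors independent of $m$ and $n$.

## 2 A theoretical analysis of how much a zoo can learn

We first define the class of learners. We then treat identical tasks, and finally tasks with different inputs. All proofs are in Appendix A.

### 2.1 Problem formulation

Let $H$ be a class of at least three functions $X\to\{\pm1\}$, with VC dimension $D<\infty$. We make the usual measurability assumptions. A task is a distribution $P$ on $X\times\{\pm1\}$, with risk $e_P(f)=P(f(x)\ne y)$. It is *realizable* if $e_P(h)=0$ for some $h\in H$.

The learner receives independent samples $S_1,\dots,S_n$ of size $m$ from tasks $P_1,\dots,P_n$, and returns predictors $f_1,\dots,f_n$. Its risk is $\mathbb E\,\frac1n\sum_i e_{P_i}(f_i)$. Write $L=\ln(emn)$. If one hypothesis is perfect for all tasks, the *pooled learner*, which fits all the data at once, has risk $O(DL/(mn))$.

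**Definition 1 (Zoo).** A *$b$-zoo* has $T$ models, a finite set of messages and a finite set of outputs. These may depend on $H,n,m,b$. It has a random seed, independent of the data and visible at every stage.

1. *Selection.* From all the data, it computes a *plan* $\sigma$. The plan consists of a message and sets $J_1,\dots,J_T\subseteq[n]$ of size at most $b$.
2. *Training.* Model $t$ is a map $g_t$ from $X$ to the outputs, determined by $\sigma$ and $(S_i)_{i\in J_t}$.
3. *Prediction.* The label $f_i(x)$ is a function of $i,x,\sigma$ and $g_1(x),\dots,g_T(x)$.

Model Zoo, with probabilities rounded to any precision, is a $b$-zoo. Task-specific heads are included, since an output can list the predictions of all heads. The message can tell a model which examples to emphasize.

Let $R_{\rm same}(n,m,b)$ be the minimax risk of $b$-zoos when all tasks equal one unknown realizable $P$. Let $R_{\rm shift}(n,m,b)$ be the minimax risk when the tasks only share a hypothesis of zero risk.

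### 2.2 The learning curve for identical tasks

Guessing has risk $1/2$. The learning curve turns out to be determined by how large tasks must be before a zoo can beat guessing.

**Definition 2 (Splitting number).** Let $s=s(H,b)$ be the least $m\ge1$ such that $R_{\rm same}(n,m,b)<1/2$ for some $n$.

**Theorem 3 (Learning curve).** *We have $s\le\lceil D/b\rceil$. There is a constant $C=C(H,b)$ such that, for all $n\ge1$ and $m\ge s$,*
$$\frac{s}{22\,m}\,n^{-1/s}\;\le\;R_{\rm same}(n,m,b)\;\le\;\frac{C\,L^{1+1/s}}{m}\,n^{-1/s}.$$

For intuition, consider a region of probability $p$ on which the zoo still errs. To learn there, it needs tasks that have $s$ examples in the region. A task has that many with probability about $(mp)^s$, so such tasks run out when $p\approx n^{-1/s}/m$.

We next compute $s$. By *linear classifiers* we mean the functions on $\mathbb R^D\times\mathbb R$ given by $h_\theta(a,v)=+1$ if and only if $v\ge\langle a,\theta\rangle$. This class has VC dimension $D$ (Wenocur and Dudley, 1981).

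**Theorem 4 (Linear classifiers are the hardest to split).** *For linear classifiers, $s=\lceil D/b\rceil$.*

*More generally, replace $\langle a,\theta\rangle$ by a real-analytic function $F(a,\theta)$ on a product of Euclidean spaces. If $\nabla_\theta F(a_1,\theta),\dots,\nabla_\theta F(a_r,\theta)$ are linearly independent for some $a_1,\dots,a_r,\theta$, then $s\ge\lceil r/b\rceil$.*

The second statement covers, for example, decision boundaries computed by tanh networks.

**Remark 5 (The exponent is a staircase, and it depends on the class).** For linear classifiers with $D=12$, the budgets $b=1,2,3,4,6,12$ give exponents $\frac1{12},\frac16,\frac14,\frac13,\frac12,1$. Raising $b$ from 6 to 11 leaves the exponent unchanged.

In contrast, axis-parallel boxes in any dimension have $s=1$ already at $b=1$. Each model reports the label of its one example, and how each coordinate of that example compares with $x$. These outputs suffice to evaluate the smallest box containing the positive examples.

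### 2.3 Transfer is all or nothing when the inputs differ

For identical tasks, several hard examples from one task can substitute for examples from several tasks. This fails when each task has its own hard inputs.

**Theorem 6 (Dichotomy).** *If $s=1$, then $R_{\rm shift}(n,m,b)\le C(H,b)\,L^2/(mn)$. If $s\ge2$, then for all $m\ge s$ and $n\ge b$,*
$$\frac{s-1}{8m}\;\le\;R_{\rm shift}(n,m,b)\;\le\;O\!\left(\frac{D\ln(ebm)}{bm}\right).$$

For linear classifiers with $b<D$, the left side is at least $D/(16bm)$. The entire zoo is then worth about as much as one of its members.

## 3 Filtered Zoo: a continual learner with the optimal exponent

We use boosting by filtering (Schapire, 1990; Freund, 1995), with a filter that acts on whole tasks.

A *$(k,s,\gamma)$-weak rule*, where $0<\gamma\le1$, takes $k$ groups of $s$ examples and a seed, and returns $g:X\to[-1,1]$. It must satisfy $\mathbb E[y\,g(x)]\ge\gamma$ whenever its examples and $(x,y)$ are i.i.d. from a realizable distribution. In this definition and in Theorem 7, $s$ may be any positive integer.

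**Selecting tasks by counting hard examples.** Put $\eta=\gamma/2$ and $T=\lceil 2L/\eta^2\rceil$. Split the stream into $T$ blocks of $\ell=\lfloor n/T\rfloor$ tasks. Start with the weight function $w_1(x,y)=e^{-L}$, and write $a_t=w_t\mathbf 1\{w_t<1\}$. In block $t$, do the following.

1. Mark each example $z$ of an arriving task independently with probability $a_t(z)$. Keep the task if it has at least $s$ marks.
2. Once $k$ tasks are kept, obtain $g_t$ by running the weak rule, with a fresh seed, on the first $s$ marked examples of each. If this never happens, set $g_t=0$.
3. Discard the kept tasks. Leave weights that are at least 1 unchanged, and update the others by
$$w_{t+1}(x,y)=w_t(x,y)\,\frac{1-\eta\,y\,g_t(x)}{1-\eta^2}.$$

The predictor for every task is $f=\operatorname{sign}\sum_t g_t$.

**Theorem 7 (Filtered Zoo).** *On identical realizable tasks with $m\ge s$ and $n\ge2kT$,*
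$$\mathbb E\,e_P(f)\le\frac1{mn}+\frac{12\,sL}{m}\left(\frac{2kT}{n}\right)^{1/s}.$$

To reach the exact exponent, we need a weak rule that uses only $D$ examples.

**Lemma 8 ($D$ examples give an edge).** *There is an explicit rule that maps $D$ examples to a function $g:X\to[-1,1]$, with values in a fixed finite set, such that $\mathbb E[y\,g(x)]=1/(2^{D+1}-1)$ for every realizable distribution.*

**Remark 9 (Choosing the weak rule).** There are three useful choices.

- A zoo that beats guessing, as in Definition 2, is a weak rule with group size $s(H,b)$. This gives the optimal exponent for every class.
- Lemma 8 gives a rule with $k=b$ and group size $\lceil D/b\rceil$. Each $g_t$ is one model, fitted on the current task and $b-1$ stored tasks. The predictor averages the class probabilities $(1+g_t)/2$ of $O(4^DL)$ models.
- Any hypothesis in $H$ consistent with the $b$ kept tasks gives $\gamma=1/2$ with group size $\lceil C_1D/b\rceil$, for an absolute constant $C_1$. This follows from fact (F1) in Appendix A, which is uniform over consistent hypotheses. Ordinary joint training on $b$ tasks therefore achieves exponent $\Omega(\min\{1,b/D\})$ with $O(L)$ models.

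**Corollary 10 (Label noise).** *For identical tasks that need not be realizable, $s=s(H,b)$ and $m\ge s$, the minimax excess risk of $b$-zoos is*
$$(mn)^{-1/2}+m^{-1}n^{-1/s},$$
*up to powers of $L$ and constants depending on $H$ and $b$.*

With noise, a zoo of linear classifiers thus attains the pooled rate, up to logarithms, exactly when $b\ge D/2$.

## 4 Evaluating the design of Model Zoo

### 4.1 Sampling tasks by their average loss

Call a zoo *$\kappa$-flat* if there are fixed distributions $\nu_t$ on sets of at most $b$ tasks such that $\Pr(J_t=J\mid\text{data})\le\kappa\,\nu_t(J)$ for every $t$, $J$ and dataset. Let $b_*$ be the least $b'\geq 1$ with $s(H,b')=1$. For linear classifiers, $b_*=D$.

**Theorem 11 (Flat selection).** *Suppose $2\le b_*\le bm$. Every $\kappa$-flat $b$-zoo with $T$ models has worst-case risk on identical realizable tasks at least*
$$\frac{b_*}{22\,bm}\,(\kappa T)^{-1/b_*}.$$

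Model Zoo weights a task by the exponential of its average training log-loss. If probabilities are clipped below at $e^{-\lambda}$, these weights lie in $[1,e^\lambda]$. Each draw is then at most $e^\lambda$ times as likely as under uniform sampling. So the theorem applies with $\kappa=e^{b\lambda}$ and $T=n$.

For linear classifiers and fixed $b$ and $\lambda$, **the exponent is at most $1/D$, which Filtered Zoo attains with no replay.** This worst-case statement is consistent with the small gap between loss-based and uniform sampling reported by Ramesh and Chaudhari (84.27% against 83.60%).

### 4.2 Voting only on one's own tasks

In Model Zoo, $f_i$ uses only the models with $i\in J_t$. This costs exactly one unit of the budget.

**Proposition 12.** *Under this restriction, with $b\ge2$, the bounds of Theorem 3 hold with $s=s(H,b-1)$ and with $1/16$ in place of $s/22$. The upper bound uses $O(nL)$ models.*

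### 4.3 Averaging real-valued outputs

Theorem 4 uses finite-precision outputs and inputs very close to the decision boundary. The next bound uses neither.

An *averaging zoo* selects nonempty sets $J_1,\dots,J_T$ of size at most $b$, by any rule. It predicts $f_i=\operatorname{sign}\sum_t g_{t,i}$, with ties sent to $+1$. Each $g_{t,i}:X\to\mathbb R$ is determined by $J_t$, the data in $J_t$ and the seed. This includes Model Zoo's prediction rule in exact arithmetic.

**Theorem 13 (A finite class).** *Let $X=\{\pm1\}^{2^D}$ and let $H$ consist of the $2^D$ coordinate functions. If $Tn^b\le2^{D/2-6}$ and $bm\ge D$, every averaging zoo has risk at least $D/(174\,bm)$ on some sequence of identical realizable tasks.*

With one model per episode, such a zoo is worth only $O(b)$ tasks until $n$ is exponential in $D/b$.

## 5 Related work

**Learning from multiple tasks.** Baxter (2000) bounds the gain from joint training, and Ramesh and Chaudhari (2022) bound the cost of competition. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) show that many tasks may not help when their relevance is unknown. Our obstruction persists when the tasks are known to be identical.

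**Ensembles on subsamples.** Breiman (1999) compared random and importance-based selection of small training sets experimentally. The optimal voting learners of Hanneke (2016), Larsen (2023), and Rawal and Zhivotovskiy (2026) give each voter a constant fraction of the data. Karbasi and Larsen (2024) prove that boosting needs adaptivity in an oracle model, a result similar in spirit to Theorem 11.

**Boosting and compression.** Freund (1995) and Moran and Yehudayoff (2016) build accurate votes from hypotheses that each depend on $O(D)$ freely chosen examples. Balcan et al. (2012) and Kane et al. (2019) use this idea in distributed learning. Cai et al. (2026) obtain near-quadratic sample compression. Such results give the pooled rate once $b$ is large enough in terms of $D$. To our knowledge, the rates for smaller $b$, where examples must be selected in whole tasks, were not known.

Lemma 8 is an explicit leave-one-out construction in the style of Haussler et al. (1994). Helmbold and Warmuth (1995) obtain a much larger edge from slightly fewer than $2D$ examples.

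**Lower bounds.** The closest precedent for Theorem 4 is due to Hanneke et al. (2025). They perturb data lying in a hyperplane to show that one continuous proper learner, given $d$ selected points, cannot beat guessing for halfspaces in $\mathbb R^d$. Our hard distribution has the same geometry. With one point fewer per model, our argument covers any number of discontinuous, improper models. Hiding a hard problem in a rare region goes back to Ehrenfeucht et al. (1989). The counting in Theorem 13 is of the kind used by Ben-David et al. (2002).

## 6 Discussion

The price of splitting capacity is governed by one integer, the task size at which a zoo first beats guessing. It fixes the exponent for identical tasks, and it decides whether the risk vanishes as tasks with different inputs accumulate. The analysis also suggests a design rule: replay tasks that contain several hard examples, since their average loss may hardly differ from that of other tasks.

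Our results are worst-case statements about binary classification, and we report no experiments. The upper bounds assume a common target hypothesis. They either let every model vote on every task or use logarithmically many models per task. We do not know the exact exponent when both of these are disallowed, or for exact real-valued averaging. We also do not know whether the factor $4^D$ in Remark 9 is necessary.

## References

- Balcan, Blum, Fine and Mansour (2012). Distributed learning, communication complexity and privacy. COLT.
- Baxter (2000). A model of inductive bias learning. JAIR.
- Ben-David, Eiron and Simon (2002). Limitations of learning via embeddings in Euclidean half spaces. JMLR.
- Blumer, Ehrenfeucht, Haussler and Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. JACM.
- Breiman (1999). Pasting small votes for classification in large databases and on-line. Machine Learning.
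- Cai, Gupta, Jiang, Liaw, Mehta, Moran, Velegkas, Wang and Warmuth (2026). Near-quadratic sample compression for all VC classes. arXiv:2611.25011.
- Ehrenfeucht, Haussler, Kearns and Valiant (1989). A general lower bound on the number of examples needed for learning. Information and Computation.
- Freund (1995). Boosting a weak learning algorithm by majority. Information and Computation.
- Hanneke (2016). The optimal sample complexity of PAC learning. JMLR.
- Hanneke and Kpotufe (2022). A no-free-lunch theorem for multitask learning. Annals of Statistics.
- Hanneke, Moran, Shlimovich and Yehudayoff (2025). Data selection for ERMs. arXiv:2504.14572.
- Hanneke and Xu (2026). When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774.
- Haussler, Littlestone and Warmuth (1994). Predicting {0,1}-functions on randomly drawn points. Information and Computation.
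- Helmbold and Warmuth (1995). On weak learning. JCSS.
- Kaas and Buhrman (1980). Mean, median and mode in binomial distributions. Statistica Neerlandica.
- Kane, Livni, Moran and Yehudayoff (2019). On communication complexity of classification problems. COLT.
- Karbasi and Larsen (2024). The impossibility of parallelizing boosting. ALT.
- Larsen (2023). Bagging is an optimal PAC learner. COLT.
- Littlestone and Warmuth (1986). Relating data compression and learnability. Manuscript.
- Moran and Yehudayoff (2016). Sample compression schemes for VC classes. JACM.
- Ramesh and Chaudhari (2022). Model Zoo: a growing "brain" that learns continually. ICLR. arXiv:2106.03027.
- Rawal and Zhivotovskiy (2026). Majority-of-three is optimal. arXiv:2606.13614.
- Schapire (1990). The strength of weak learnability. Machine Learning.
- Shalev-Shwartz and Ben-David (2014). *Understanding Machine Learning*. Cambridge University Press.
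- Wenocur and Dudley (1981). Some special Vapnik–Chervonenkis classes. Discrete Mathematics.

## A Proofs

We use four standard facts. For (F2) and (F4), see Shalev-Shwartz and Ben-David (2014).

**(F1)** Draw $N$ independent examples from distributions that share a hypothesis of zero risk. The largest average risk of a consistent $h\in H$ has expectation $O\big(\frac DN\ln(e+\frac ND)\big)$. This is the double-sample bound of Blumer et al. (1989), whose proof does not need identical distributions.

**(F2)** On $N$ i.i.d. examples, empirical risk minimization has expected excess risk $O(\sqrt{D/N})$. Every learner has worst-case expected excess risk $\Omega(N^{-1/2})$.

**(F3)** A binomial variable $B$ satisfies $\Pr(B\ge\lfloor\mathbb EB\rfloor)\ge1/2$ (Kaas and Buhrman, 1980).

**(F4)** A subspace of $\mathbb R^K$ of dimension at most $d\le K$ has at most $(eK/d)^d$ sign patterns. For $U\subseteq\{\pm1\}^K$ and uniform $x\in\{\pm1\}^K$, we have $\mathbb E\max_{u\in U}\langle u,x\rangle\le\sqrt{2K\ln|U|}$.

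For $0<\eta<1$ and $|u|\le1$, concavity gives $\ln(1-\eta u)\ge\frac12\ln(1-\eta^2)-\frac u2\ln\frac{1+\eta}{1-\eta}$. Hence, for $u_1,\dots,u_T\in[-1,1]$,
$$\sum_t u_t\le0\quad\Longrightarrow\quad\prod_t(1-\eta u_t)\ge(1-\eta^2)^{T/2}.\tag{1}$$

On identical tasks we may assume that a zoo returns a single predictor $f=f_I$, where the seed picks $I$ uniformly.

### A.1 Upper bounds

**Proof of Lemma 8.** Let $\gamma=1/(2^{D+1}-1)$. For $0\le j\le D$ put
$$c_j=\gamma\binom Dj^{-1}\sum_{i=j+1}^{D+1}\binom{D+1}i\in(0,1].$$
Given examples $(x_i,y_i)_{i\le D}$ and a test input $x_{D+1}$, let $U$ be the set of vectors in $\{\pm1\}^{D+1}$ that $H$ does not produce on $x_1,\dots,x_{D+1}$. This set is nonempty, also when inputs repeat. Define
$$g(x_{D+1})=-\frac1{|U|}\sum_{u\in U}c_{j(u)}\,u_{D+1},\qquad j(u)=\#\{i\le D:u_i\ne y_i\}.$$

Take $D+1$ realizable examples, leave each out in turn, and add the values of $y\,g(x)$ at the omitted example. A vector $u\in U$ differs from the true labels in some number $d\ge1$ of places. Omitting one of these places contributes $c_{d-1}$, and omitting any other place contributes $-c_d$. Before division by $|U|$, the contribution of $u$ is therefore
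$$d\,c_{d-1}-(D+1-d)\,c_d=\frac{\gamma(D+1)}{\binom{D+1}d}\left[\sum_{i\ge d}\binom{D+1}i-\sum_{i>d}\binom{D+1}i\right]=\gamma(D+1).$$
For $d=D+1$ the term with $c_d$ is absent. Averaging over $u$ and using exchangeability proves the lemma. ∎

**Proof of Theorem 7.** Put $\tau=(k/\ell)^{1/s}$ and $p=4s\tau/m$. We have $\ell\ge2k$ and $\ell\ge n/(2T)$. Condition on the blocks before $t$, and let $q_t=\mathbb E_P\,a_t$ be the probability that an example is marked.

*Step 1: if $q_t\ge p$, the weak rule is run with probability at least $1/2$.* We claim that a task has at least $s$ marks with probability at least $k/\ell$.

- If $\tau\ge1/2$, then $mq_t\ge s$. By (F3) the probability is at least $1/2\ge k/\ell$.
- If $\tau<1/2$, split the task into $s$ parts of size at least $m/(2s)$. Each part has a mark with probability at least $1-e^{-2\tau}\ge\tau$. All parts do so with probability at least $\tau^s=k/\ell$.

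Now apply (F3) to the $\ell$ tasks of the block.

*Step 2: the total weight grows slowly.* Given the positions of the marks, the marked examples are i.i.d. from the realizable distribution $a_tP/q_t$. Hence $\mathbb E_P[a_t\,y\,g_t]$ has nonnegative conditional expectation. By Step 1, this expectation is at least $\eta q_t$ when $q_t\ge p$. For $\Phi_t=\mathbb E_P\,w_t$ we have
$$\Phi_{t+1}-\Phi_t=\frac{\eta^2q_t-\eta\,\mathbb E_P[a_t\,y\,g_t]}{1-\eta^2}.$$
Since $\eta\le1/2$, the expected increment is at most $\frac43\eta^2p$, whether or not $q_t\ge p$. Using $T\eta^2\le2L+\frac14$ and $L\ge1$, we get $\mathbb E\,\Phi_{T+1}\le e^{-L}+3Lp$.

*Step 3: every mistake has weight at least 1.* Suppose $y\sum_tg_t(x)\le0$. If $w_t(x,y)\ge1$ for some $t\le T$, the weight stays there. Otherwise (1) gives
$$w_{T+1}(x,y)\ge e^{-L}(1-\eta^2)^{-T/2}\ge1.$$
Thus $e_P(f)\le\Phi_{T+1}$. Substituting $\tau\le(2kT/n)^{1/s}$ finishes the proof. ∎

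**Upper bounds in Theorem 3.** With $b$ tasks of size $\lceil D/b\rceil$, train the model of Lemma 8 and predict $+1$ with probability $(1+g)/2$. The risk is a constant below $1/2$, so $s\le\lceil D/b\rceil$.

By Definition 2, some $b$-zoo is a $(k,s,\gamma)$-weak rule, with $k$ and $\gamma$ depending only on $H$ and $b$. Filtered Zoo with this rule is again a $b$-zoo: its plan records the kept tasks, the marked positions and the plans of the inner zoos. If $n\ge2kT$, apply Theorem 7. Otherwise $n=O(L)$, and a hypothesis consistent with one task has risk $O(DL/m)$ by (F1). This is within the claimed bound. ∎

**Upper bounds in Theorem 6.** For $s\ge2$, cover the tasks by $\lceil n/b\rceil$ groups of size $b$ and apply (F1) to each.

For $s=1$, take a $b$-zoo that is a $(k,1,\gamma)$-weak rule, with $\gamma\le1/2$. Give each of the $N=mn$ training examples weight 1. In each of $T=\lceil4L/\gamma^2\rceil$ rounds, draw $k$ examples independently in proportion to their weights, and run the rule with a fresh seed. Then multiply each weight by $1-\gamma\,y\,g_t(x)$. Every model sees at most $b$ examples, hence at most $b$ tasks.

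The final total weight has expectation at most $N(1-\gamma^2)^T$. By (1) and Markov's inequality, $f=\operatorname{sign}\sum_tg_t$ makes a training error with probability at most $N(1-\gamma^2)^{T/2}\le1/N$.

We finish with the compression argument of Littlestone and Warmuth (1986). Given the seeds of the weak rule, $f$ is determined by the examples at a sequence of $K=kT$ positions. Fix such a sequence and its examples, and let $\bar e$ be the average risk of the resulting predictor. That predictor is correct at all other positions with probability at most $e^{K-N\bar e}$.

By a union bound over the $N^K$ sequences, the probability that $f$ is consistent and $N\bar e>K+(K+1)\ln N$ is at most $1/N$. The risk is therefore at most $(K+(K+1)\ln N+2)/N=O(L^2/N)$. ∎

### A.2 The splitting number of linear classifiers

**Proof of Theorem 4.** It suffices to show that $R_{\rm same}(n,m,b)=1/2$ whenever $bm<r$. Linear classifiers have $r=D$, and we have already shown $s\le\lceil D/b\rceil$.

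Suppose $V\in\mathbb R^k$ has a density, $\varphi$ is measurable with finite range, and $u\in\mathbb R^k$. Then
$$\Pr\big(\varphi(V+\delta u)\ne\varphi(V)\big)\to0\quad\text{as }\delta\to0.\tag{2}$$
To see this, apply continuity of translation in $L^1$ to the level sets of $\varphi$. Within any ball, the set where the two values differ has Lebesgue measure tending to zero. Integrability of the density then gives (2).

Fix a zoo and draw a standard Gaussian $\theta$. Define a task by drawing a standard Gaussian $a$ and a uniform label $y$, and setting $x=(a,F(a,\theta)+\delta y)$. For every $\delta>0$ this task is realizable by $h_\theta$. Use the same $\theta$, vectors $a$, labels and seed for all $\delta$. Let $a_0,y_0$ generate the test example, and write $x^\pm=(a_0,F(a_0,\theta)\pm\delta)$.

Fix a *possible value* $\sigma$ of the plan and an index $t$. Consider the model $g_t$ that this plan would produce, whether or not the plan is selected. Its output involves $k\le bm+1\le r$ inputs, including the test input.

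Condition on the seed, all vectors $a$ and all labels. The outputs at $x^\pm$ then have the form $\varphi(V+\delta u^\pm)$. Here $V=(F(a_j,\theta))_j\in\mathbb R^k$, and neither $\varphi$ nor $u^\pm$ depends on $\delta$ or $\theta$.

Some $k\times k$ minor of $\partial V/\partial\theta$ is a nonzero analytic function of the $a_j$ and $\theta$, so it is nonzero almost everywhere. For almost all $a_j$, the map $\theta\mapsto V$ is thus a submersion off a null set, and $V$ has a density. By (2) and dominated convergence, $\Pr(g_t(x^+)\ne g_t(x^-))\to0$.

The same argument with $k=1$ applies to the prediction map, viewed as a function of $x$, for each fixed task index, plan and vector of outputs. There are finitely many indices, plans and output vectors. A union bound over all of them gives $\Pr(f_i(x^+)\ne f_i(x^-))\to0$, however the plan is selected.

The label $y_0$ is independent of the pair $f_i(x^\pm)$. When the two predictions agree, the zoo therefore errs with probability $1/2$. So its risk, averaged over $\theta$, is at least $1/2-o(1)$ as $\delta\to0$. ∎

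### A.3 Lower bounds by simulation

Each bound below turns an overly accurate zoo into one that beats guessing on tasks that are too small. The simulations pad the data with a fixed input $x_0$. The next lemma handles its unknown label.

**Lemma 14.** *Suppose $R_{\rm same}(n',m',b')=1/2$ for all $n'$. Let $Z_{+1},Z_{-1}$ be $b'$-zoos on $N$ tasks of size $m'\ge1$. Each has a predictor $f$ and an event $G$ determined by its plan and seed. Suppose that whenever $h\in H$ and all tasks equal a $P$ with $e_P(h)=0$, the zoo $Z_{h(x_0)}$ satisfies*
$$\Pr(G)\ge\tfrac12,\qquad\mathbb E[\mathbf 1_G\,e_P(f)]\le\varepsilon.$$
*Then $\varepsilon\ge1/4$.*

**Proof.** Outside $G$, replace $f$ by a fair coin. The zoo $Z_{h(x_0)}$ now has risk at most $1/4+\varepsilon$. Run both zoos on $N$ tasks. Let the selector test both predictors on one example from each of $v$ further tasks, and name the better one in its message.

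Each estimated risk has expected absolute error at most $1/(2\sqrt v)$. We obtain a $b'$-zoo with worst-case risk at most $1/4+\varepsilon+v^{-1/2}$. This must be at least $1/2$ for every $v$. ∎

In what follows, $Z$ is a given zoo and $R$ is its worst-case risk.

**Lower bound in Theorem 3.** Let $s\ge2$ and $p=\frac{s}{em}(2n)^{-1/s}$. The zoo $Z_y$ receives $n$ tasks with $s-1$ examples each from $P$. Using its seed, it declares each of the $mn$ positions in a dataset for $Z$ to be *rare*, independently with probability $p$. Let $G$ be the event that no task has $s$ or more rare positions. Then
$$\Pr(G^c)\le n\binom ms p^s\le n\,(emp/s)^s=\tfrac12.$$

On $G$, fill the rare positions of task $i$ with successive examples from the $i$-th given task. Fill all other positions with $(x_0,y)$, and run $Z$. Each model uses at most $b$ of the given tasks.

For $y=h(x_0)$, this coincides on $G$ with running $Z$ on the realizable task $P'=(1-p)\,\delta_{(x_0,y)}+pP$. Since $e_{P'}\ge p\,e_P$, Lemma 14 applies with $\varepsilon=R/p$. Hence $R\ge p/4\ge s\,n^{-1/s}/(22m)$.

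Now let $s=1$. Since $|H|\ge3$, two hypotheses agree at one point and differ at another. Put mass $1/(2mn)$ on the second point and the rest on the first. Choose the target uniformly from the two hypotheses. The second point is unseen with probability at least $1/2$, so every learner has worst-case risk at least $1/(8mn)$. ∎

**Lower bound in Theorem 6.** Let $q=s-1$. The zoo $Z_y$ receives examples $z_{i1},\dots,z_{iq}$ from $P$ in each task $i$, and defines
$$P_i=\Big(1-\frac q{2m}\Big)\delta_{(x_0,y)}+\frac1{2m}\sum_{j\le q}\delta_{z_{ij}}.$$
For $y=h(x_0)$, the hypothesis $h$ is almost surely perfect for all $P_i$.

Using its seed to draw mixture indices, $Z_y$ simulates $m$ examples from each $P_i$ and runs $Z$ on them. It picks $(I,j)\in[n]\times[q]$ uniformly and returns $f=f_I$.

Let $G$ be the event that index $j$ was never drawn in task $I$. Then $\Pr(G)=(1-\frac1{2m})^m\ge\frac12$. For any seed in $G$, the predictor $f$ is independent of $z_{Ij}$. Therefore
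$$\mathbb E[\mathbf 1_G\,e_P(f)]=\Pr(G,\ f_I\text{ errs on }z_{Ij})\le\frac{2m}q\,\mathbb E\,e_{P_I}(f_I)\le\frac{2mR}q.$$
Lemma 14 gives $R\ge q/(8m)$. ∎

**Proof of Theorem 11.** By the definition of $b_*$, we have $R_{\rm same}(n',1,b_*-1)=1/2$ for all $n'$. Give $Z_y$ one single-example task for each of the $mn$ positions. Declare positions rare independently with probability
$$p=\frac{b_*}{ebm}(2\kappa T)^{-1/b_*}.$$
Fill each rare position with its example, fill the others with $(x_0,y)$, and run $Z$.

Let $G$ be the event that every $J_t$ contains fewer than $b_*$ rare positions. On $G$ each model uses at most $b_*-1$ of the given tasks. Outside $G$, use no data. By flatness,
$$\Pr(G^c)\le\sum_t\sum_J\kappa\,\nu_t(J)\binom{bm}{b_*}p^{b_*}\le\tfrac12.$$
As in Theorem 3, Lemma 14 gives $R\ge p/4$, which implies the claim. ∎

**Proof of Proposition 12.** For the upper bound, take the $(b-1)$-zoo from Theorem 3. Make $n$ copies of each model and add task $i$, unused, to the $i$-th copy.

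For the lower bound, the case $s=1$ is unchanged. For $s\ge2$, repeat the simulation for Theorem 3 with $p=n^{-1/s}/(4m)$ and $f=f_I$. Require in $G$ also that task $I$ has no rare position. Then $\Pr(G^c)\le n(mp)^s+mp\le1/2$.

Drop the models with $I\notin J_t$. On $G$, each remaining model uses at most $b-1$ of the given tasks. Lemma 14 gives $R\ge p/4$. ∎

### A.4 Noise and exact averaging

**Proof of Corollary 10.** The lower bound follows from (F2) and Theorem 3.

For the upper bound, let the selector compute an empirical risk minimizer $\hat h$ on half of the tasks. Run Filtered Zoo on the other half, with the initial weights multiplied by $\mathbf 1\{y=\hat h(x)\}$. The hypothesis $\hat h$ affects only the plan.

The marked distributions are realizable by $\hat h$, so the proof of Theorem 7 bounds $\mathbb E\,P(f(x)\ne y=\hat h(x))$. Now use
$$e_P(f)\le e_P(\hat h)+P\big(f(x)\ne y=\hat h(x)\big)$$
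together with (F2). If there are too few tasks for Theorem 7, then $n=O(L)$, and empirical risk minimization on one task suffices. ∎

**Proof of Theorem 13.** Let $K=2^D$, $p=D/(8ebm)$ and $q=\lfloor D/(2b)\rfloor+1$. With probability $p$, an input is rare and uniform on $X$. Otherwise it is the all-ones vector. Its label is its $j$-th coordinate, where the target $j$ is uniform in $[K]$.

We have $n\le2^q$ and $emp/q\le1/4$. So with probability at least $1-n4^{-q}\ge1/2$, every task has fewer than $q$ rare inputs. Any $b$ tasks then have at most $D/2$ rare inputs. Condition on such inputs and on the seed. Both are independent of $j$.

As $j$ varies, the pair consisting of $J_t$ and the labels in $J_t$ takes at most $n^b2^{D/2}$ values. This pair determines $g_{t,i}$. Let $W\subseteq\mathbb R^K$ be spanned by the indicators of the level sets of these pairs, over all $t$. Then
$$\dim W\le Tn^b2^{D/2}\le K/64.$$
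For every $i$ and $x$, the vector of scores $\sum_tg_{t,i}(x)$, indexed by the target $j$, lies in $W$.

The vector of correct labels is $x$ itself. For uniform $x$, (F4) bounds the expected normalized correlation between the predictions and $x$ by $\sqrt{\ln(64e)/32}<1/2$. The error on a rare input, averaged over $j$, is thus at least $1/4$. The risk for some $j$ is at least $p/8\ge D/(174\,bm)$. ∎

## B Frequently asked questions (FAQs)

1. **Why must outputs and messages be finite?** One real number can encode a whole dataset, which would make the limit of $b$ tasks vacuous. Our lower bounds allow the number of bits to grow arbitrarily fast with $n$ and $m$.

2. **Why can the selector not simply send the pooled model?** For a finite class it can, and then $s=1$. For linear classifiers, the margin $\delta$ in Theorem 4 is chosen after the zoo, and no finite message resolves it. Theorem 13 shows that averaging without messages pays a price even on a finite class.

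3. **Does this contradict the experiments on Model Zoo?** No. With 20 tasks and $b=5$, the rates $D/(bm)$ and $D/(mn)$ differ by only a factor of four, and those tasks also compete. Our results describe what can happen when $n$ keeps growing and $b$ does not.
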